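# How Many Linear Solves Does ShapeFit Need? Nearly Tight Bounds for Label-Free Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** ShapeFit recovers camera locations from corrupted pairwise directions by convex programming. Its solvers alternate local updates with linear solves. We determine, up to logarithmic factors, how many such rounds are needed in the worst case by deterministic solvers that do not use camera labels. On inputs with $m$ edges, approximating the optimal value within a factor $\alpha\in[2,\sqrt m]$ takes $\widetilde\Theta((m/\alpha^2)^{1/3})$ rounds, even if the linear systems are reweighted arbitrarily. For the subclass that reuses the graph Laplacian, as ShapeKick does, no penalty schedule improves on the $O(1/k)$ worst-case objective error that averaged ADMM attains on well-scaled inputs. Without any restriction on the solver, approximating the minimizer is P-hard. These lower bounds hold on constructed planar scenes that ShapeFit recovers exactly, with at most 1% of the directions corrupted at each camera. Nonadjacent cameras in these scenes may share a location.

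## 1 Introduction

A global structure-from-motion pipeline matches features, estimates relative poses, synchronizes rotations, and then places the cameras using the directions between them. Some of these directions are grossly wrong. ShapeFit [1,2] handles them by minimizing a sum of unsquared distances.

Goldstein, Hand, Lee, Voroninski and Soatto [1] made this program fast in practice. Their alternating direction method of multipliers (ADMM) factors one matrix and then alternates linear solves with shrinkage on the edges. Their ShapeKick variant multiplies the penalty by ten whenever progress stalls. They report speedups of 10 to 50 over earlier methods.

We ask how far this approach can be pushed. One could look for a better kicking rule, add momentum, or pay for a new factorization at each step. The usual argument for iteration lower bounds is that information crosses one edge per step. It fails here, because a linear solve couples all cameras at once. We construct scenes in which each linear solve nevertheless makes only bounded progress.

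### 1.1 Related work and contributions

Exact recovery under corruption is known for ShapeFit [2], for least unsquared deviations [3], and for cycle-based reweighting [4]. These results do not give lower bounds on the cost of solving the programs.

The $O(1/k)$ rate of averaged ADMM is standard [5]. Lower bounds for ADMM [6,7] concern specially designed objectives, and lower bounds for first-order methods [8] allow matrix products but no linear solves. For methods that do use linear solves, Christiano et al. [9] introduced the $m^{1/3}$ iteration bound for flows and cuts. It was extended to sums of norms in [10] and refined for $\ell_1$ regression in [11]. Lower bounds are known for families of interior-point methods [12,13]. We know of no earlier result showing that the exponent $1/3$ is necessary for constant-factor accuracy under arbitrary reweighting, or of any iteration lower bound for ShapeFit.

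Our construction uses several earlier ideas. Symmetries that are slow to break come from work on graph isomorphism [14,15], including a linear lower bound for refinement by walks [16]. The flat spectrum we use is that of a bent function [17], and its effect on $\ell_1$ norms is an instance of incoherence [18]. Kyng and Zhang [19] encoded general linear systems in planar trusses. Encoding circuits in linear programs goes back to [20].

**Summary of contributions.** For deterministic label-free solvers, we prove a lower bound that matches reweighted least squares up to logarithms, for approximation factors from $2$ to $\sqrt m$. Within the same model we show that kicking cannot improve the worst-case order of convergence of ADMM. Both results rest on an exact encoding of linear programs in ShapeFit, which also gives P-hardness.

### 1.2 Problem formulation

The input is a connected graph $G=([n],E)$ with $m$ edges and unit vectors $v_{ij}=-v_{ji}\in\mathbb R^3$. An edge is *clean* if $v_{ij}$ is the direction of $t_i^{(0)}-t_j^{(0)}$, where $t^{(0)}$ is the true configuration. Put

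$$
r_{ij}(t)=\|P_{v_{ij}^\perp}(t_i-t_j)\|,\qquad f(t)=\sum_{ij\in E}r_{ij}(t),\qquad \ell(t)=\sum_{ij\in E}\langle t_i-t_j,v_{ij}\rangle .
$$

ShapeFit minimizes $f$ subject to $\ell(t)=1$ and $\sum_i t_i=0$. We assume feasibility, and write $t^*$ for a minimizer and $f^*=f(t^*)$. Note that $\ell(t)=\sum_i\langle b_i,t_i\rangle$ with $b_i=\sum_j v_{ij}$.

As in [1], the relative Frobenius error (RFE) of a nonconstant estimate is its distance from $t^{(0)}$ after both are centered and scaled to norm one. Throughout, $c$ and $C$ denote positive absolute constants.

**Solvers.** Every camera holds a state $S_i$ of unlimited size. Initially all states are equal. A *round* has three steps.

1. *Local step.* Camera $i$ replaces $S_i$ by a function of $S_i$ and the multiset $\{(S_j,v_{ij}):ij\in E\}$.
2. *Pooling step.* Every camera appends the multiset of all states to its own.
3. *Linear step.* The solver forms a block vector $y$ and a symmetric block matrix $M$, of any block size. The blocks $y_i$ and $M_{ii}$ are functions of $S_i$. For $i\ne j$, the block $M_{ij}$ is a function of $(S_i,S_j,v_{ij})$ if $ij\in E$, and is zero otherwise. The solver chooses $\varphi:\mathbb R\to\mathbb R$, and camera $i$ appends $(\varphi(M)y)_i$ to its state.

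The output $\hat t_i$ is a function of the final $S_i$. All these functions are arbitrary. They may vary with the round and be tailored to the input, but they must be the same at every camera. We call this a *label-free solver*. It is a *Laplacian solver* if $M$ is always the graph Laplacian, acting on each coordinate separately.

Suitable choices of $\varphi$ give pseudoinverses and spectral projections. Edge variables can be recomputed from the histories of the two endpoints. Pooling supplies inner products and stopping tests. Thus an iteration of ADMM or ShapeKick takes a bounded number of Laplacian rounds, whatever the penalty rule, relaxation or momentum. An iteration of reweighted least squares, or a Newton step on an edgewise barrier, takes a bounded number of general rounds. This assumes exact arithmetic and a label-free start, such as zero. Random starts are outside the model.

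**Scenes.** An input together with true locations is a *recoverable scene* if the following hold.

- The locations lie in a planar disc of radius $C$, there are at most $Cn$ edges, and every edge has length at least $c$.
- The directions belong to a fixed finite set. Each is clean or wrong by $45^\circ$, and at most 1% are wrong at any camera.
- ShapeFit has a unique minimizer, which equals the truth up to translation and positive scale.

Unlike [1], we allow nonadjacent cameras to share a location.

### 1.3 Theoretical limits and practical implications

**Theorem 1.** *Let $\alpha\ge2$.*

*(a) For every $k\ge1$ there is a recoverable scene, with at most $C\alpha^2k^3\log(\alpha k)$ edges of which $6k+1$ are corrupted, on which every $k$-round label-free solver fails as follows. Its output has $f(\hat t)>\alpha f^*$ if feasible, and RFE at least $c$ if nonconstant.*

*(b) A label-free reweighted least-squares method finds, on every input, a feasible point with $f\le\alpha f^*$ within $C+C(m/\alpha^2)^{1/3}\log m$ rounds.*

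Inverting (a) gives a lower bound of order $(m/(\alpha^2\log m))^{1/3}$. For $\alpha\le\sqrt m$, the two bounds therefore differ by at most $O(\log^{4/3}m)$.

For the next result, let $Rt=(t_i-t_j)_{ij\in E}$ and $\kappa=\sqrt m\,\|Rt^*\|_2$. Inputs with $\kappa\le C$ are *well scaled*. Every recoverable scene is well scaled, since $\ell(t^{(0)})\ge cm$ and its edges have bounded length.

**Theorem 2.** *(a) For every $k\ge1$ there is a recoverable scene with at most $Ck$ cameras on which every feasible output of a $k$-round Laplacian solver has $f(\hat t)-f^*\ge c/k$ and RFE at least $c$.*

*(b) On every input, the average of the first $k$ ADMM iterates, with zero start and constant penalty $m$, is feasible and has $f-f^*\le(1+\kappa^2)/(2k)$.*

So a kicking schedule cannot improve the worst-case order, even if it is tuned with knowledge of the answer. Finding the locations is harder than approximating the optimal value.

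**Theorem 3.** *(a) For every $k\ge1$ there is a recoverable scene with at most $Ck$ cameras on which no $k$-round label-free solver attains RFE below $c$. With unlimited local computation, $O(n)$ rounds solve every input exactly.*

*(b) Computing an estimate with RFE below $c$ on recoverable scenes is P-hard under NC reductions.*

*(c) Every nonempty polytope $\{x\in[0,1]^r:Ax=a\}$, with integer data of sparse encoding length $L\ge r$, is affinely isomorphic to the set of minimizers of a ShapeFit input with $O(L)$ edges.*

Part (b) makes no assumption about labels. Unless $\mathrm P=\mathrm{NC}$, it rules out every method that runs in polylogarithmic time on polynomially many processors.

### 1.4 Proof outline of Theorem 1

The scene encodes a chain of probability vectors on $\mathbb F_2^d$. Each is in truth a point mass, and the objective is the sum of their $\ell_1$ norms. Split the nonzero Fourier frequencies into two classes. Each vector shares one class of coefficients with its predecessor and the other class with its successor.

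A linear step can deliver the first class to a stage of the chain. As long as that stage looks symmetric to the solver, the step cannot convert one frequency into another, so the signal goes no further. The far end therefore stays symmetric for many rounds.

A configuration that is symmetric at the far end has lost the signal on the way. If the frequencies are split by a bent function, losing the signal costs order $\sqrt N$, where $N=2^d$. Carrying it costs one per stage. We take about $k$ stages and $\sqrt N\approx\alpha k$. Each stage needs $O(N\log N)$ cameras.

## 2 Numerical Approach

We first prove the upper bounds. They adapt known arguments.

### 2.1 Reweighted least squares

This is the width-reduction method of [9,10], with the dependence on $\alpha$ made explicit.

*Proof of Theorem 1(b).* Set $\rho=(440\alpha m)^{1/3}$ and start with weights $w_e=1$. At each step, find a feasible $t$ minimizing $\sum_e r_e(t)^2/w_e$. Call the minimum $\mathcal E$, put $W=\sum_e w_e$, and update

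$$
u_e=\frac{r_e(t)}{w_e}\sqrt{\frac W{\mathcal E}},\qquad
w_e\leftarrow w_e\bigl(1+\min\{u_e/\rho,1\}\bigr)+\frac{W}{10m\rho}.
$$

Return the best iterate. If $M$ is the matrix of the quadratic form, $t$ is obtained by rescaling the projection of $b$ onto $\ker M$, or $M^+b$ if that projection vanishes. So each step takes $O(1)$ rounds. If $f^*=0$, the first iterate is optimal. Assume $f^*>0$.

Since $\sum w_eu_e^2=W$, we have $\sum w_eu_e\le W$. Each update therefore multiplies $W$ by at most $1+1.1/\rho$, and by induction $w_e\ge W/(11m)$.

Suppose the first $T$ iterates all have $f>\alpha f^*$. Put $\pi_e=r_e(t^*)/f^*$. The normal equations give $\mathcal E\le\sum r_e(t)r_e(t^*)/w_e$, and Cauchy–Schwarz gives $f(t)^2\le\mathcal EW$. Hence

$$
\sum_e\pi_eu_e\ge\sqrt{\mathcal EW}/f^*>\alpha .
$$

Let $T_1$ count the steps with $\max u_e\le\rho$. Put $T_2=T-T_1$ and $Y=\rho\log m+1.1T$.

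The potential $\sum\pi_e\log(w_e/W)$ starts at $-\log m$ and is never positive. Since $\log(1+x)\ge x\log2$ on $[0,1]$, this gives $T_1\alpha\log 2\le Y$.

In each of the other steps, some edge carries at least a fraction $\rho^2/(11m)$ of the energy and has its weight at least doubled. So $\mathcal E$, which never increases, is multiplied by at most $1-\rho^2/(22m)$. The product $\mathcal EW$ starts at no more than $m(f^*)^2$ and never falls below $(f^*)^2$. Thus $T_2\le22mY/\rho^3=0.05Y/\alpha$.

Together, $T\le1.5Y/\alpha$. As $\alpha\ge2$, we obtain $T\le9\rho\log m/\alpha$. ∎

### 2.2 ADMM with a constant penalty

*Proof of Theorem 2(b).* Write $f(t)=F(Rt)$. Here $F(y)=\max_{z\in\mathcal Z}\langle z,y\rangle$, where $\mathcal Z$ is the set of $z$ with $z_e\perp v_e$ and $\|z_e\|\le1$.

An iteration with penalty $\rho$ chooses a feasible $t$ minimizing $\|Rt-y+\lambda\|$. With $x=Rt$, it then sets $y^+=\operatorname{prox}_{F/\rho}(x+\lambda)$ and $\lambda^+=\lambda+x-y^+$. Let $x^*=Rt^*$. The optimality conditions are

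$$
\langle\lambda^++y^+-y,\;x-x^*\rangle=0,\qquad\rho\lambda^+\in\partial F(y^+).
$$

Fix $z\in\mathcal Z$ and put $\Phi=\|y-x^*\|^2+\|\lambda-z/\rho\|^2$. Then

$$
\begin{aligned}
\langle z,x\rangle-f^*&\le\rho\langle\lambda^+,y^+-x^*\rangle+\langle z,\lambda^+-\lambda\rangle\\
&=\tfrac\rho2\bigl(\Phi-\Phi^+-\|y^+-y+\lambda^+-\lambda\|^2\bigr).
\end{aligned}
$$

Average over $k$ iterations and maximize over $z$. The error is at most $(\rho\|x^*\|^2+m/\rho)/(2k)$. Take $\rho=m$. ∎

### 2.3 Exact solution in linearly many rounds

The upper bound in Theorem 3(a) is colour refinement, as in [21]. Let each local step store everything it receives, and make the linear steps trivial. Within $n$ rounds the partition of cameras by state stabilizes. The edges with a given direction between two classes then form a biregular graph.

Averaging $t$ over each class therefore preserves the constraints, and by Jensen's inequality it does not increase $f$. So some minimizer is constant on classes. The pooled states determine the program restricted to such configurations, and every camera can solve it in the same way. ∎

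## 3 Hard Scenes

### 3.1 Encoding linear constraints by cameras

A *system* consists of variables $x_a$ and three kinds of constraints.

- An *equation* says that a signed sum of at most three distinct variables is zero. Each variable occurs in at most ten equations.
- A *pin* says that $x_a=1$.
- The variables in a set $\mathcal N$ must be nonnegative.

Its size $q$ is the number of variables plus the number of equations. For $s\in\mathbb R$, let $\operatorname{res}(x,s)$ be the sum of the absolute residuals of the equations, plus the sum of $|x_a-s|$ over the pins. Define the *defect*

$$
\operatorname{def}(x,s)=\operatorname{res}(x,s)+\sum_{a\in\mathcal N}(x_a)_-,\qquad x_-=\max\{-x,0\}.
$$

The system has *mass* $B\in[1,q]$ if

$$
\Bigl|\sum_{a\in\mathcal N}x_a-Bs\Bigr|\le\operatorname{res}(x,s)\quad\text{for all }x,s. \tag{1}
$$

A *literal* is a variable $a$, its negative $-a$, or $0$, with $x_{-a}=-x_a$ and $x_0=0$. A *triple* is an ordered list $(a_0,a_1,a_2)$ of literals of one of two kinds. It may list the terms of an equation, padded with zeros, in any order and with either overall sign. Or it may be a *tie*, meaning a permutation of $(a,-a,0)$ for a variable $a$.

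Fix coplanar unit vectors $\nu_0,\nu_1,\nu_2$ at angles of $120^\circ$, and let $\tau_\sigma$ be $\nu_\sigma$ rotated by $90^\circ$. Thus $\sum\nu_\sigma=\sum\tau_\sigma=0$. The line $10\nu_\sigma+\mathbb R\tau_\sigma$ is *rail* $\sigma$. Let $K,K'\ge100$ be integers chosen below. We use four kinds of cameras.

**Base cameras.** On each rail, place a zero mark at $10\nu_\sigma$ and rail posts at $10\nu_\sigma\pm(2+l/K)\tau_\sigma$ for $1\le l\le K$. Also place a test post at $11\nu_0$ and pin posts at $11\nu_0+(l/K)\tau_0$ for $1\le l\le K$.

**Ballast.** For each pair of base cameras, place $K'q$ cameras at their midpoint. Join each by clean edges to that pair and to a fixed base camera off their line. The base and ballast form the *frame*.

**Sliders.** For each nonzero literal $a$ and each $\sigma$ there is a camera $(a,\sigma)$, intended to lie at $10\nu_\sigma+x_a\tau_\sigma$. We write $(0,\sigma)$ for the zero mark. Join each slider to the $2K$ posts of its rail. With the slider as first endpoint, the direction is $-\tau_\sigma$ for posts on the positive side and $\tau_\sigma$ for the others.

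If $a$ is pinned, the intended locations of $(\pm a,0)$ are known. Join both to all pin posts by clean edges. If $a\in\mathcal N$, join $(a,0)$ to the test post with direction $-\nu_0$. This *test edge* is clean exactly when $x_a=0$.

**Junctions.** For each triple there are $K$ cameras, intended to lie at $\frac23\sum_\sigma x_{a_\sigma}\tau_\sigma$. Join each to the three cameras $(a_\sigma,\sigma)$. With $(a_\sigma,\sigma)$ as first endpoint, the direction is $\nu_\sigma$.

The graph and directions do not depend on $x$. Write $t(x)$ for the intended configuration. If $x$ solves the system, a junction has $\tau_\sigma$-coordinate $x_{a_\sigma}$, so only test edges can have nonzero residual.

The $120^\circ$ angles make the three lengths at a junction sum to a constant. This prevents ShapeFit's scale constraint from favouring any value of $x$.

**Lemma 1.** *There are absolute $K,K'$ with the following property. Given a solvable system of size $q$ and mass $B$, the construction has $\Theta(q)$ cameras and edges, and there is $\Lambda\in[q,Cq]$ such that:*

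*(i) $f^*=B/\Lambda$, and the minimizers are exactly the centered configurations $t(x)/\Lambda$ with $x$ a solution.*

*(ii) For feasible $t$, put $x_a=\frac12\langle t_{a,0}-t_{-a,0},\tau_0\rangle$. Then, for some $s\in\mathbb R$,*

$$
f(t)-f^*\ge c\bigl(\operatorname{def}(x,s)+|1-\Lambda s|\bigr). \tag{2}
$$

*(iii) If the solution is unique and has entries in $\{0,1\}$, the result is a recoverable scene.*

*Proof.* Constants $C_K$ may depend on $K$, but not on $K'$. Let $t^\circ$ be the reference configuration with the frame and pinned sliders at their intended locations, the other sliders at the zero marks, and the junctions at the origin. Put $\Lambda=\ell(t^\circ)$. Every edge contributes positively, so $\Lambda\ge q$ and $K'q/C_K\le\Lambda\le C_KK'q$. Hence $\mu:=B/\Lambda\le C_K/K'$.

Take any configuration $t$ in $\mathbb R^3$, and let $H$ be the total residual of its non-test edges.

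*The frame.* The complete graph on distinct, noncollinear points is determined by the lines of its edges up to translation and a real scale. Indeed, this holds for a nondegenerate triangle, and any other point lies on two distinct lines through its vertices.

Two of the residuals at a ballast camera together bound the residual that a direct edge between its pair would have. By equivalence of norms on the fixed base, we can therefore translate $t$ and choose $s$ so that

$$
\delta:=\max_{i\text{ in base}}\|t_i-st_i^\circ\|\le\frac{C_KH}{K'q}. \tag{3}
$$

*Equations and pins.* Put $\xi_{a,\sigma}=\langle t_{a,\sigma},\tau_\sigma\rangle$, so $|\xi_{0,\sigma}|\le\delta$. Since $\sum\tau_\sigma=0$, the three residuals at a junction sum to at least $|\sum_\sigma\xi_{a_\sigma,\sigma}|$. Each triple has $K$ junctions, so these quantities sum over all triples to at most $H/K$.

The ties thus control $\xi_{a,\sigma}+\xi_{-a,\sigma'}$ for all $\sigma\ne\sigma'$. These six relations connect the six sliders of a variable, so they control each $\xi_{a,\sigma}-x_a$.

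A pinned slider has $K$ disjoint pairs consisting of a rail edge and a pin edge, each pair meeting at an angle of at least $\arctan\frac12$. Its distance from $st_i^\circ$ is therefore at most $C(H_i/K+\delta)$, where $H_i$ is the residual of these edges. Using the bound on occurrences, we conclude that

$$
\operatorname{res}(x,s)+\sum_{a,\sigma}|\xi_{a,\sigma}-x_a|\le C(H/K+q\delta), \tag{4}
$$

with $C$ independent of $K$ and $K'$.

*The scale.* We have $\ell(t)-\Lambda s=\sum_i\langle b_i,t_i-st_i^\circ\rangle$, and we bound the terms by type.

- At a junction, $b_i=0$.
- At an unpinned slider, $b_i$ is a multiple of $\nu_\sigma$ of size at most $C_K$. The displacement along $\nu_\sigma$ is at most one rail residual plus $\delta$.
- A pinned slider or ballast camera has degree at most $C_K$ and two nonparallel clean edges to the base. Its displacement is at most $C_K$ times the sum of their residuals and $\delta$.
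- The base contributes at most $C_KK'q\delta$.

By (3),

$$
|\ell(t)-\Lambda s|\le C_KH. \tag{5}
$$

*The objective.* The test edge of $a$ has residual at least $|\xi_{a,0}|-\delta$. Using $|x_a|=x_a+2(x_a)_-$ together with (1) and (3)–(5), we get

$$
f(t)-\mu\ell(t)\ge\Bigl(1-\frac CK-\frac{C_K}{K'}\Bigr)H+2\sum_{a\in\mathcal N}(x_a)_- .
$$

Choose $K$, and then $K'$, so that the bracket is at least $\frac12$.

For a solution $x$, we have $\ell(t(x))=\Lambda$ by (5) and $f(t(x))=B$ by (1). Hence $f^*=\mu$, and (2) follows from (4) and (5). Any minimizer has $H=0$, zero defect and $s=1/\Lambda$. Its frame, sliders and junctions are then at the positions $s\,t(x/s)$, up to translation. This proves (i) and (ii).

In case (iii), the corrupted edges are the $B$ test edges with $x_a=1$, and each is wrong by $45^\circ$. A slider has at most one of them among at least $2K$ edges. The test post has at most $q$ among at least $K'q$. The remaining conditions are immediate from the construction and (i). ∎

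### 3.2 A chain of Fourier transforms

Let $\Gamma=\mathbb F_2^d$ and $N=2^d$. A *chain* has stages $h=0,\dots,D$. Stage $h$ has variables $z^{h,l}_u$, for $0\le l\le d$ and $u\in\Gamma$, and the equations of the fast Walsh transform:

$$
z^{h,l}_u=z^{h,l-1}_{u[l\leftarrow0]}+(-1)^{u_l}z^{h,l-1}_{u[l\leftarrow1]}\qquad(1\le l\le d). \tag{6}
$$

Here $u[l\leftarrow\epsilon]$ is $u$ with coordinate $l$ set to $\epsilon$. Write $p^h_u=z^{h,0}_u$ and $\hat p^h_\chi=z^{h,d}_\chi$. When (6) holds, $\hat p^h_\chi=\sum_u(-1)^{\chi\cdot u}p^h_u$.

The set $\mathcal N$ consists of all $p^h_u$. We pin $\hat p^h_0$ for every $h$, and $\hat p^0_\chi$ for every $\chi$.

Choose sets $U_h\subset\Gamma\setminus\{0\}$ with $U_h\cap U_{h+1}=\emptyset$. For $1\le h\le D$, *link* $h$ has $d$ variables for each $\chi\in U_h$, with equations

$$
\hat p^{h-1}_\chi=w^{h,1}_\chi=\dots=w^{h,d}_\chi=\hat p^h_\chi .
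$$

The chain has size $\Theta(dND)$. Summing the equations (6) with $u_1=\dots=u_l=0$, and using the pins on $\hat p_0^h$, shows that it has mass $D+1$.

An element $g\in\Gamma$ acts on literals by

$$
z^{h,l}_u\mapsto(-1)^{g_1u_1+\dots+g_lu_l}\,z^{h,l}_{u+(0,\dots,0,g_{l+1},\dots,g_d)},\qquad
w^{h,l}_\chi\mapsto(-1)^{g\cdot\chi}w^{h,l}_\chi .
$$

Substitution in (6) shows that this action permutes the equations up to sign. It also permutes $\mathcal N$ and maps each pinned variable to plus or minus itself. So $\Gamma$ acts by automorphisms of the camera graph, fixing each frame camera. It preserves all directions, except on the pin edges of a variable whose sign it reverses.

Assign each slider and junction to the stage or link of its variable or equation. These blocks are ordered as stage 0, link 1, stage 1, and so on. An edge with no endpoint in the frame stays in one block or joins consecutive blocks. Let $X_h$ consist of the frame, link $h$, and all later blocks.

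**Lemma 2.** *Let $\Gamma_0\le\Gamma$ preserve the directions within $X_1$. Consider a label-free solver, and suppose that either $\Gamma_0=\Gamma$ or the solver is a Laplacian solver. If $3k+1\le D$, then after $k$ rounds the states on $X_{3k+1}$ are $\Gamma_0$-invariant. This also holds if further variables $\hat p^h_\chi$ are pinned.*

*Proof.* Initially the states are invariant on $X_1$. Suppose they are invariant on $X_h$. A local step leaves them invariant on $X_{h+1}$, because non-frame cameras there have all their neighbours in $X_h$, and frame cameras are fixed. Pooling preserves invariance.

It remains to show that a linear step takes invariance on $X_h$ to invariance on $X_{h+2}$. Under either hypothesis, the principal submatrix of $M$ on $X_h$ commutes with all of $\Gamma$.

Say that a block vector $\zeta$ has *frequency* $\chi$ if $\zeta_{gi}=(-1)^{g\cdot\chi}\zeta_i$ for all $g\in\Gamma$ and all cameras $i$. Fix $\chi$ not orthogonal to $\Gamma_0$. Choose $j\in\{h,h+1\}$ with $\chi\notin U_j$.

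A vector of frequency $\chi$ vanishes on the frame. It also vanishes on link $j$. Indeed, each camera there is fixed by the subgroup $(\chi')^\perp$ for some $\chi'\in U_j$. Since $\chi\notin\{0,\chi'\}$, this subgroup contains a $g$ with $g\cdot\chi=1$.

Let $Z$ be the space of vectors of frequency $\chi$ supported on the blocks after link $j$. For $\zeta\in Z$, the vector $M\zeta$ is supported on $X_j$ and has frequency $\chi$. By the preceding paragraph, it lies in $Z$. Since $M$ is symmetric, $\varphi(M)$ is a polynomial in $M$, so $\varphi(M)Z\subset Z$.

The vector $y$ is $\Gamma_0$-invariant on $X_h$, hence orthogonal to $Z$. Therefore

$$
\langle\varphi(M)y,\zeta\rangle=\langle y,\varphi(M)\zeta\rangle=0\qquad(\zeta\in Z).
$$

So $\varphi(M)y$ has no component of frequency $\chi$ on $X_{h+2}$. This holds for every $\chi$ not orthogonal to $\Gamma_0$, which proves invariance there. ∎

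From now on, take $D=6k$. Suppose that every $\chi\in U_h$ is nontrivial on $\Gamma_0$, that $|U_h|\ge N/4$, and that the unique solution has every $p^h$ equal to the point mass at $0$. That solution has entries in $\{0,1\}$, so the scene is recoverable.

By Lemma 2, the output places the sliders $(a,0)$ and $(-a,0)$ at the same point for every variable $a$ in the last $3k$ links. There are at least $cn$ such disjoint pairs, each at true distance $2$. The centered truth has squared norm at most $Cn$. Hence every nonconstant output has

$$
\mathrm{RFE}\ge c. \tag{7}
$$

### 3.3 Proofs of Theorems 1(a) and 3(a)

Let $d\ge4$ be even, take $\Gamma_0=\Gamma$, and put

$$
Q(\chi)=\chi_1\chi_2+\chi_3\chi_4+\dots+\chi_{d-1}\chi_d,\qquad U_h=\{\chi\ne0:Q(\chi)\equiv h \pmod 2\}.
$$

Since $\sum_\chi(-1)^{Q(\chi)}=\sqrt N$, we have $|U_0|\ge N/2$ and $|U_1|\ge N/4$.

Both sets span $\Gamma$. The first contains the standard basis. The second contains $e_1+e_2$ and $e_1+e_2+e_l$ for $l\ge3$, as well as $e_3+e_4$ and $e_3+e_4+e_l$ for $l\le2$.

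In a solution, $p^0$ is the point mass at $0$. If $p^{h-1}$ is this point mass, then $p^h$ is a probability vector whose transform equals $1$ on a spanning set. So $p^h$ is the same point mass. The solution is therefore unique, and (7) applies. Taking $d=4$ proves the lower bound in Theorem 3(a).

For Theorem 1(a), we bound the cost of losing the signal.

**Lemma 3.** *Suppose $D+1\le\sqrt N/8$. If an assignment $x$ has $\hat p^D_\chi=0$ for all $\chi\ne0$, then $\operatorname{def}(x,s)\ge\sqrt N|s|/20$ for every $s$.*

*Proof.* Let $\varepsilon_h$ be the part of the defect coming from stage $h$. Use (6) to expand $\sum_\chi(-1)^{Q(\chi)}\hat p^h_\chi$ in terms of the $p^h_u$ and the equation residuals. The coefficient of the residual at $(l,u)$, or of $p_u^h$ when $l=0$, is

$$
\sum_{\chi:\ \chi_j=u_j\text{ for }j\le l}(-1)^{Q(\chi)+\sum_{j>l}\chi_ju_j}.
$$

This sum factors over the $d/2$ coordinate pairs. A pair with two free coordinates contributes $\pm2$. Any other pair contributes at most $2$ in absolute value. So every coefficient has absolute value at most $\sqrt N$.

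Also $\|p^h\|_1=\sum_up^h_u+2\sum_u(p^h_u)_-\le|s|+2\varepsilon_h$. Therefore

$$
\Bigl|\sum_\chi(-1)^{Q(\chi)}\hat p^h_\chi\Bigr|\le\sqrt N\,(|s|+3\varepsilon_h).
$$

Define the incoming and outgoing signals by $I_h=\sum_{\chi\in U_h}\hat p^h_\chi$ and $O_h=\sum_{\chi\in U_{h+1}}\hat p^h_\chi$. The sum above equals $\hat p^h_0\pm(I_h-O_h)$, and $|\hat p^h_0|\le|s|+\varepsilon_h$. Hence

$$
|I_h-O_h|\le\sqrt N\,(2|s|+4\varepsilon_h).
$$

Moreover, $|O_{h-1}-I_h|$ is at most the defect of link $h$. At the two ends, $|I_0|\ge N|s|/2-\varepsilon_0$ and $O_D=0$. Telescoping gives

$$
N|s|/2\le2\sqrt N(D+1)|s|+5\sqrt N\operatorname{def}(x,s),
$$

and the claim follows. ∎

Let $\hat t$ be a feasible output after $k$ rounds, and read off $x$ as in Lemma 1(ii). For each $\chi\ne0$, some $g$ exchanges the literals $\pm\hat p^D_\chi$. Lemma 2 therefore gives $\hat p^D_\chi=0$. Provided $D+1\le\sqrt N/8$, inequality (2), Lemma 3 and $\Lambda\ge\sqrt N$ yield

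$$
f(\hat t)\ge c\bigl(\sqrt N|s|+|1-\Lambda s|\bigr)\ge\frac{c\sqrt N}{\Lambda}=\frac{c\sqrt N}{6k+1}\,f^* .
$$

Choose the smallest even $d\ge4$ with $\sqrt N\ge C_0\alpha k$, where $C_0$ is a large absolute constant. Then the proviso holds and $f(\hat t)>\alpha f^*$. The scene has $O(dND)=O(\alpha^2k^3\log(\alpha k))$ edges, of which $B=6k+1$ are corrupted. Together with (7), this proves Theorem 1(a). ∎

### 3.4 Proof of Theorem 2(a)

Take $d=2$, and let $U_h$ alternate between $\{10\}$ and $\{11\}$. In addition, pin $\hat p^h_{01}$ in every stage. The subgroup $\Gamma_0=\{00,10\}$ fixes these literals, so Lemma 2 applies to Laplacian solvers. Both link frequencies are nontrivial on $\Gamma_0$.

Let $\varepsilon_h$ be the defect of stage $h$. Up to errors of $O(\varepsilon_h)$,

$$
\hat p^h_{00}-\hat p^h_{01}=2(p^h_{01}+p^h_{11}),\qquad
\hat p^h_{10}-\hat p^h_{11}=2(p^h_{01}-p^h_{11}).
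$$

The pins make the first expression $O(\varepsilon_h)$. The negative parts of $p^h$ are also counted in $\varepsilon_h$. So $|p^h_{01}|+|p^h_{11}|\le C\varepsilon_h$, and then $|\hat p^h_{10}-\hat p^h_{11}|\le C\varepsilon_h$. Adding these errors along the chain gives

$$
|\hat p^h_\chi-s|\le C\operatorname{def}(x,s)\qquad\text{for all }h,\chi .
$$

In particular, the point masses form the unique solution, and (7) applies.

By Lemma 2, the output has $\hat p^D_{10}=0$. Thus $\operatorname{def}(x,s)\ge c|s|$, and (2) gives

$$
f(\hat t)-f^*\ge c\bigl(|s|+|1-\Lambda s|\bigr)\ge c/\Lambda .
$$

Since $\Lambda\le Ck$, the proof is complete. ∎

### 3.5 Proofs of Theorem 3(b) and (c)

To impose $0\le x\le1$, introduce $\bar x$ and a fresh pinned variable $u$. Add the equation $x+\bar x-u=0$ and put $x,\bar x$ in $\mathcal N$. If all nonnegative variables arise in this way, (1) holds with $B$ equal to the number of such pairs.

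For (c), expand the integer coefficients in binary. Copying, repeated doubling and partial sums turn $Ax=a$ into $O(L)$ equations of the permitted form, with constants generated from pins. All auxiliary variables are affine functions of $x$. Now apply Lemma 1(i).

For (b), we reduce from evaluating a circuit of AND and NOT gates with fan-out at most two, which is P-complete [22]. Give each gate a variable in $[0,1]$, and fix the inputs by pins or by equations $x=0$. Encode NOT by $x+y=1$. Encode $x=y\wedge z$ by introducing variables for

$$
y-x,\qquad z-x,\qquad y+(z-x),
$$

and requiring each to lie in $[0,1]$. For Boolean $y,z$, this forces $x=y\wedge z$ and makes all three quantities Boolean. The system thus has a unique solution, with entries in $\{0,1\}$.

Finally, append a chain of copies of the output variable, as long as the rest of the system. By Lemma 1 we obtain a recoverable scene, whose graph and directions are constructible in logarithmic space.

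On the centered, normalized truth, the seminorm

$$
\Bigl(\sum_{a\text{ a copy}}\|t_{a,0}-t_{-a,0}\|^2\Bigr)^{1/2}
$$

is zero if the circuit outputs $0$, and is at least an absolute constant otherwise. It is $\sqrt2$-Lipschitz. An estimate with sufficiently small constant RFE therefore determines the output by a computation in NC. ∎

## 4 Conclusion

For deterministic label-free solvers, the worst-case number of rounds needed to approximate ShapeFit within a factor $\alpha\in[2,\sqrt m]$ is $(m/\alpha^2)^{1/3}$, up to a factor $O(\log^{4/3}m)$. Recovering the locations can take linearly many rounds. If the Laplacian is reused, no kicking rule beats the $1/k$ order of averaged ADMM on well-scaled inputs.

These are worst-case statements. The hard scenes are not drawn from the Gaussian model of [1], and the bounds are consistent with the speedups measured there. It remains open whether the round bounds extend to natural solvers with random starts, or to scenes whose locations are all distinct.
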